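# A Short Proof of the Local Error Estimate for Multiplier Smoothing of Max Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimization problem is considered in which maxima of smooth functions enter nonlinearly into the cost and the equality constraints. The maxima are smoothed by means of multipliers and a penalty parameter $c$. Near a regular solution satisfying the second-order sufficiency conditions with strict complementarity, with twice continuously differentiable data, it is shown that the smoothed problem has a unique minimum for bounded multipliers and all large $c$. The errors in this minimum and in the updated multipliers are at most a constant times the old multiplier error divided by $c$. This contains the main convergence theorem of Papavassilopoulos (1981). The proof rests on one algebraic identity and one use of the inverse function theorem.

**Key Words.** Nondifferentiable optimization, multiplier methods, smoothing, min–max problems, rate of convergence.

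## 1. Introduction

The subject of this paper is the local behavior of the smoothing method of Bertsekas (Refs. 2–3) for problems containing terms $\max\{f_{i1}(x),\dots,f_{im}(x)\}$. The method replaces each such term by a differentiable approximation depending on a multiplier and a penalty parameter $c$. It then minimizes the resulting function $F$ and updates the multipliers.

The main convergence result is Theorem 4.2 of Papavassilopoulos (Ref. 1). It concerns a regular solution $x^*$ satisfying the second-order sufficiency conditions with strict complementarity. It says that, for $y$ in a bounded set and $c$ large, $F$ has a unique minimum near $x^*$, and that this minimum and the updated multiplier have errors $O(\|y-y^*\|/c)$. The proof in Ref. 1 covers unconstrained problems with terms $\max\{0,f_i(x)\}$ and assumes Lipschitz second derivatives. It expands $\nabla_xF$ with five remainder terms, convexifies the problem, and finishes by the argument of Ref. 4 with two further lemmas. The extension to general maxima and constraints is stated there without proof.

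For smooth problems, such estimates go back to Refs. 4–5. The simplest proof known to us that gives existence, uniqueness, and the estimate together is that of Proposition 2.4 in Ref. 6, for smooth equality constraints. It applies the implicit function theorem along an interval of values of $1/c$, bounds the inverse Jacobians uniformly, integrates, and examines the Hessian of the augmented Lagrangian. Later work (Refs. 7–10) obtains rates from error bounds under weaker assumptions. It deals with the ordinary augmented Lagrangian, in which the smoothed term is not nested inside further nonlinear functions, as it is in $F$. Polyak (Ref. 11) has also studied the method for composite functions; we have not examined that paper and claim no priority over it.

Our proof treats the values of the smoothed maxima as additional variables. A stationary point of $F$ then satisfies *exactly* the Lagrange equations of one fixed smooth problem, with the right-hand sides of the constraints shifted by

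$$[\Phi(\text{new multiplier})-\Phi(\text{old multiplier})]/c,$$

where $\Phi$ is an explicit quadratic map. Comparing two stationary points gives uniqueness and the error estimate at once. We need no expansion of $\nabla_xF$, no Hessian of $F$, and no matrix depending on $c$. The general constrained problem is covered, and continuous second derivatives suffice.

Several ingredients are borrowed. Lemmas 2.1 and 2.2 adapt the classical sufficiency and sensitivity arguments, and the existence step is the classical penalty argument (Ref. 12). Reading a multiplier step as a perturbation of the constraints, and absorbing the new multiplier error for large $c$, are familiar devices (Refs. 6–10). What we add is the identity of Lemma 3.1, which makes the perturbation exact for nested maxima, and its use in a two-point comparison.

Section 2 states the problem and the assumptions, and Section 3 describes the smoothing. The theorem is proved in Section 4. In Section 5, it is specialized to the form given in Ref. 1.

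**Notation.** A prime denotes transposition, and norms are Euclidean. $S(x,\epsilon)$ and $\bar S(x,\epsilon)$ are the open and closed balls. For a vector function $f$, the columns of $\nabla f$ are the gradients of its components. For a function of $w=(x,z)\in R^{n+k}$, we write $\nabla_i$ for $\partial/\partial z_i$. The unit simplex of $R^m$ is $\Delta$.

## 2. Problem Statement, Optimality Conditions

**2.1. Problem Statement.** Let $f_i=(f_{i1},\dots,f_{im})':R^n\to R^m$, $i=1,\dots,k$, $g:R^{n+k}\to R$, and $h:R^{n+k}\to R^q$ be continuously differentiable. The case $q=0$ is allowed. Put

$$\gamma[t]=\max\{t_1,\dots,t_m\},\qquad \hat w(x)=(x,\gamma[f_1(x)],\dots,\gamma[f_k(x)]).$$

The problem is

$$\text{(NP)}\qquad \text{minimize } g(\hat w(x)),\qquad\text{subject to } h(\hat w(x))=0.$$

Fix a feasible point $x^*$, and let

$$w^*=\hat w(x^*),\qquad I_i=\{j\mid f_{ij}(x^*)=\gamma[f_i(x^*)]\}.$$

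A multiplier is a vector $\eta=(y,\lambda)$, with $y=(y_1,\dots,y_k)$, $y_i\in R^m$, and $\lambda\in R^q$. Define

$$\Pi(w,\lambda)=g(w)+\lambda'h(w),\qquad E(w,\eta)=\nabla_x\Pi(w,\lambda)+\sum_{i=1}^k\nabla_i\Pi(w,\lambda)\,\nabla f_i(x)\,y_i .$$

**Definition 2.1.** A pair $(w,\eta)$ is *balanced* if every $y_i\in\Delta$, $y_{ij}=0$ for $j\notin I_i$, and $E(w,\eta)=0$.

**2.2. Associated Smooth Problem.** Introduce the constraint map and the Lagrangian

$$C(w)=\big(h(w),\ (f_{ij}(x)-z_i)_{i\le k,\,j\in I_i}\big),\qquad L(w,\nu)=g(w)+\nu'C(w).$$

Note that $C(w^*)=0$. To a balanced pair we attach the vector

$$\nu=\big(\lambda,\ (\nu_{ij})_{i\le k,\,j\in I_i}\big),\qquad \nu_{ij}=\nabla_i\Pi(w,\lambda)\,y_{ij}. \tag{1}$$

It satisfies

$$\nabla_wL(w,\nu)=\nabla g(w)+\nabla C(w)\,\nu=0. \tag{2}$$

Indeed, the $x$-component of $\nabla_wL$ is $E(w,\eta)$, and the $z_i$-component is $\nabla_i\Pi\cdot(1-\sum_jy_{ij})$.

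Throughout Sections 2–4, we make the following assumptions. They are the regularity and sufficiency conditions of Ref. 1 (Definition 5.1 and Theorem 5.3 there).

**(A1)** The $f_i$ are $C^2$ near $x^*$, and $g,h$ are $C^2$ near $w^*$. The columns of $A=\nabla C(w^*)$ are linearly independent.

**(A2)** There is an $\eta^*=(y^*,\lambda^*)$ such that $(w^*,\eta^*)$ is balanced and $y^*_{ij}>0$ for $j\in I_i$. Also, $\nabla_i\Pi(w^*,\lambda^*)>0$ whenever $|I_i|\ge2$.

**(A3)** Let $\nu^*$ be attached to $(w^*,\eta^*)$ by (1), and let $\Gamma=\nabla_{ww}L(w^*,\nu^*)$. Then $d'\Gamma d>0$ for all $d\neq0$ with $A'd=0$.

By (A2), $\nu_{ij}^*>0$ whenever $|I_i|\ge2$.

**2.3. Consequences of the Assumptions.** Neither of the next two lemmas involves the smoothing.

**Lemma 2.1.** The point $x^*$ is a strict local minimum of (NP).

**Proof.** Otherwise, there are feasible points $x^s\to x^*$, $x^s\ne x^*$, such that $w^s=\hat w(x^s)$ satisfies $g(w^s)\le g(w^*)$. Put $\rho_s=\|w^s-w^*\|$. Passing to a subsequence, let $(w^s-w^*)/\rho_s\to d\neq0$.

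For large $s$, each maximum $\gamma[f_i(x^s)]$ is attained in $I_i$. Hence the only nonzero components of $C(w^s)$ are those with $|I_i|\ge2$. These are negative and have positive multipliers, so $\nu^{*\prime}C(w^s)\le-\alpha\|C(w^s)\|$ for a fixed $\alpha>0$. By (2) and Taylor's formula,

$$\tfrac12\rho_s^2\,d'\Gamma d+o(\rho_s^2)=L(w^s,\nu^*)-L(w^*,\nu^*)\le-\alpha\|C(w^s)\|.$$

Thus $d'\Gamma d\le0$ and $C(w^s)=O(\rho_s^2)$. The latter gives $A'd=0$, contradicting (A3). □

**Lemma 2.2.** There are an open neighborhood $W$ of $w^*$ and a constant $M$ with the following properties. Every balanced pair with $w\in W$ has $y_{ij}>0$ for all $j\in I_i$. Any two such pairs satisfy

$$\|w^1-w^2\|+\|\eta^1-\eta^2\|\le M\,\|C(w^1)-C(w^2)\|. \tag{3}$$

**Proof.** The map $(w,\nu)\mapsto(\nabla_wL(w,\nu),C(w))$ is $C^1$ near $(w^*,\nu^*)$, and its Jacobian at that point is

$$\begin{bmatrix}\Gamma&A\\A'&0\end{bmatrix}.$$

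This matrix is nonsingular. If $\Gamma d+Ae=0$ and $A'd=0$, then $d'\Gamma d=0$, so $d=0$ by (A3) and $e=0$ by (A1). By the inverse function theorem, the restriction of the map to a small ball $U$ about $(w^*,\nu^*)$ has a Lipschitz inverse. Shrink $U$ so that $\nu_{ij}\ge\nu_{ij}^*/2$ on $U$ whenever $|I_i|\ge2$.

For a balanced pair with $w$ near $w^*$, (2) and (A1) give

$$\nu=-[\nabla C(w)'\nabla C(w)]^{-1}\nabla C(w)'\nabla g(w),$$

which tends to $\nu^*$ as $w\to w^*$. We can therefore choose $W$ so that $w\in W$ implies $(w,\nu)\in U$. Since $\nabla_wL=0$ at both pairs, we obtain (3) with $\nu$ in place of $\eta$.

It remains to recover $\eta$ from $\nu$. If $|I_i|\ge2$ and $j\in I_i$, then (1) gives $y_{ij}=\nu_{ij}/\sum_{l\in I_i}\nu_{il}$, which is positive and Lipschitz on $U$. If $I_i=\{j\}$, then $y_{ij}=1$. The remaining $y_{ij}$ vanish, and $\lambda$ is part of $\nu$. □

## 3. Smoothing

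For $t,y\in R^m$ and $c>0$, let

$$p_c(t,y)=\min\{\gamma[t-u]+y'u+(c/2)\|u\|^2\mid u\in R^m\}. \tag{4}$$

Choose the scalar $\mu$ so that the numbers

$$v_j=\max\{0,\ y_j+c(t_j-\mu)\} \tag{5}$$

sum to one. Then (Ref. 3)

$$p_c(t,y)=\mu+(\|v\|^2-\|y\|^2)/2c,\qquad \nabla_tp_c(t,y)=v\in\Delta. \tag{6}$$

To check (6), put $u=(v-y)/c$. By (5),

$$t_j-u_j\le\mu,\qquad\text{with equality if } v_j>0. \tag{7}$$

So $v=y+cu$ is a subgradient of $\gamma$ at $t-u$. Hence $u$ attains the minimum in (4), and substitution gives the value. The trial point $u+d$ gives $p_c(t+d,y)\le p_c(t,y)+v'd+(c/2)\|d\|^2$. Since $p_c(\cdot,y)$ is finite and convex, its gradient is $v$.

The following identity is the key to the proof.

**Lemma 3.1.** Let $\phi_j(y)=y_j-\|y\|^2/2$ and $v=\nabla_tp_c(t,y)$. Then

$$t_j-p_c(t,y)\le[\phi_j(v)-\phi_j(y)]/c,\qquad\text{with equality if } v_j>0. \tag{8}$$

Moreover, for $y$ in a bounded set, there is a $K$, independent of $t$ and $c$, such that

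$$|p_c(t,y)-\gamma[t]|\le K/c,\qquad v_j=0\ \text{ if } t_j<\gamma[t]-2K/c. \tag{9}$$

**Proof.** Eliminating $\mu$ between (6) and (7) gives (8). Let $K$ bound all the $|\phi_j(v)-\phi_j(y)|$, for $v\in\Delta$ and $y$ in the given set. Then $t_j\le p_c+K/c$ for every $j$, and $t_j\ge p_c-K/c$ when $v_j>0$. As some $v_j$ is positive, (9) follows. □

Given $x$, $\eta$, and $c$, put

$$w=w(x,\eta,c)=\big(x,\ p_c(f_1(x),y_1),\dots,p_c(f_k(x),y_k)\big).$$

The smoothed cost and the updated multiplier $\tilde\eta=(\tilde y,\tilde\lambda)$ are

$$F(x,\eta,c)=g(w)+\lambda'h(w)+(c/2)\|h(w)\|^2,$$

$$\tilde y_i=\nabla_tp_c(f_i(x),y_i),\qquad\tilde\lambda=\lambda+c\,h(w). \tag{10}$$

By the chain rule,

$$\nabla_xF(x,\eta,c)=E(w,\tilde\eta). \tag{11}$$

At $x=x^*$ and $\eta=\eta^*$, we may take $\mu=\gamma[f_i(x^*)]$ in (5). This gives $w=w^*$ and $\tilde\eta=\eta^*$. Hence $x^*$ is a stationary point of $F(\cdot,\eta^*,c)$ for every $c>0$.

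## 4. Convergence Results

**Theorem 4.1.** Assume (A1)–(A3). There is an $\epsilon>0$ such that, for every bounded set $B\subset R^{km+q}$, there are constants $c^*$ and $N$ for which the following statements hold whenever $c>c^*$ and $\eta\in B$.

(i) The function $F(\cdot,\eta,c)$ has exactly one stationary point $x(\eta,c)$ in $S(x^*,\epsilon)$. This point is its unique minimum over $\bar S(x^*,\epsilon)$.

(ii) The updated multiplier $\tilde\eta$ at $x(\eta,c)$ has $\tilde y_{ij}>0$ if and only if $j\in I_i$.

(iii) We have

$$\|x(\eta,c)-x^*\|+\|\tilde\eta-\eta^*\|\le N\,\|\eta-\eta^*\|/c. \tag{12}$$

**Proof.** By Lemma 2.1 and continuity, choose $\epsilon$ so that the ball $X=\bar S(x^*,\epsilon)$ has these properties:

(a) $\hat w(X)\subset W$;

(b) $f_{ij}(x)<\gamma[f_i(x)]$ for $x\in X$ and $j\notin I_i$;

(c) $x^*$ is the only feasible point of $X$ with cost at most $g(w^*)$.

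Enlarge $B$ to contain $\eta^*$. By (9), (a), (b), and the compactness of $X$, we have for all large $c$

$$w(x,\eta,c)\in W,\qquad \tilde y_{ij}=0\ \text{ for } j\notin I_i,\qquad\text{for all } x\in X,\ \eta\in B. \tag{13}$$

*Step 1. Comparison of stationary points.* Let $x\in X$ satisfy $\nabla_xF(x,\eta,c)=0$. By (11) and (13), the pair $(w,\tilde\eta)$ is balanced and $w\in W$. Lemma 2.2 gives $\tilde y_{ij}>0$ for $j\in I_i$, which together with (13) proves (ii). Thus (8) is an equality for every $j\in I_i$. Combining it with (10), we get

$$C(w)=[\Phi(\tilde\eta)-\Phi(\eta)]/c,\qquad\text{where }\ \Phi(y,\lambda)=\big(\lambda,\ (\phi_j(y_i))_{i\le k,\,j\in I_i}\big). \tag{14}$$

The map $\Phi$ is linear in $\lambda$ and quadratic in $y$. It therefore has a Lipschitz constant $\ell$ on $B\cup(\Delta^k\times R^q)$, a set which contains both $\eta$ and $\tilde\eta$.

Now let $x^1,x^2\in X$ be stationary points for $\eta^1,\eta^2\in B$ and the same $c$. Put

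$$\delta=\|w^1-w^2\|+\|\tilde\eta^1-\tilde\eta^2\|.$$

By (3) and (14),

$$\delta\le M\|C(w^1)-C(w^2)\|\le(M\ell/c)\,(\delta+\|\eta^1-\eta^2\|).$$

For $c\ge N=2M\ell$, this yields

$$\delta\le N\,\|\eta^1-\eta^2\|/c. \tag{15}$$

Taking $\eta^1=\eta^2$ shows that there is at most one stationary point in $X$. Taking $(x^2,\eta^2)=(x^*,\eta^*)$ shows that it satisfies (12).

*Step 2. Existence.* The continuous function $F(\cdot,\eta,c)$ attains its minimum over $X$. We claim that, for all large $c$ and all $\eta\in B$, no minimum lies on the boundary.

Otherwise, there are $c_s\to\infty$, $\eta^s\in B$, and boundary points $x^s\to\bar x$ such that, with $w^s=w(x^s,\eta^s,c_s)$,

$$g(w^s)+\lambda^{s\prime}h(w^s)+(c_s/2)\|h(w^s)\|^2\le F(x^*,\eta^s,c_s). \tag{16}$$

By (9), $w(x^*,\eta^s,c_s)=w^*+O(1/c_s)$. The value of $h$ at this point is thus $O(1/c_s)$, so the right side of (16) tends to $g(w^*)$. Also by (9), $w^s\to\hat w(\bar x)$, so the first two terms on the left are bounded. Hence $h(w^s)\to0$. Dropping the third term and passing to the limit, we find that $\bar x$ is feasible and $g(\hat w(\bar x))\le g(w^*)$. Since $\|\bar x-x^*\|=\epsilon$, this contradicts (c).

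Every minimum over $X$ is therefore interior, hence stationary, and Step 1 completes the proof. □

Algorithm (AS) of Ref. 1 minimizes $F(\cdot,\eta^s,c_s)$ and takes the updated multiplier (10) as $\eta^{s+1}$.

**Corollary 4.1.** Assume (A1)–(A3), and let $\eta^0$ be arbitrary. Let $c^*,N$ correspond to $B=\bar S(\eta^*,\|\eta^0-\eta^*\|)$. Suppose that $c_s\ge c_0>\max\{c^*,N\}$ and that $x^s$ minimizes $F(\cdot,\eta^s,c_s)$ over $S(x^*,\epsilon)$. Then

$$\|x^s-x^*\|+\|\eta^{s+1}-\eta^*\|\le(N/c_s)\,\|\eta^s-\eta^*\|.$$

In particular, $x^s\to x^*$ and $\eta^s\to\eta^*$. The multipliers converge at least linearly, and superlinearly if $c_s\to\infty$.

**Proof.** Since $N/c_s\le N/c_0<1$, (12) shows inductively that $\eta^s$ stays in $B$ and that the inequality holds. □

## 5. Results for Simple Kinks

Let the $f_i$ now be scalar functions, let $f=(f_1,\dots,f_k)'$, and consider

$$\text{(NPS)}\qquad\text{minimize } g(x,\max\{0,f_1(x)\},\dots,\max\{0,f_k(x)\}).$$

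For this problem, Ref. 1 uses

$$P_c(t,y)=\min\{\max\{0,t-u\}+yu+(c/2)u^2\mid u\in R\},$$

$$F_0(x,y,c)=g(x,P_c(f_1(x),y_1),\dots,P_c(f_k(x),y_k)),\qquad \tilde y_i=\nabla_tP_c(f_i(x),y_i).$$

The next theorem is Theorem 4.2 of Ref. 1, without its Lipschitz assumptions. Derivatives are evaluated at $x^*$ and at $w^*=(x^*,z^*)$, where $z_i^*=\max\{0,f_i(x^*)\}$.

**Theorem 5.1.** Let $f$ and $g$ be $C^2$ near $x^*$ and $w^*$, respectively. Let $I=\{i\mid f_i(x^*)=0\}$, and assume that the $\nabla f_i$, $i\in I$, are linearly independent. Let $y^*\in R^k$ satisfy

$$\nabla_xg+\sum_iy_i^*\nabla_ig\,\nabla f_i=0,$$

$$y_i^*=1\ \text{ if } f_i(x^*)>0,\qquad y_i^*=0\ \text{ if } f_i(x^*)<0,\qquad 0<y_i^*<1\ \text{ and }\ \nabla_ig>0\ \text{ if } i\in I.$$

With $Y^*=\operatorname{diag}(y^*)$, assume that

$$\Xi=\nabla_{xx}g+\sum_iy_i^*\nabla_ig\,\nabla^2f_i+\nabla fY^*\nabla_{zx}g+\nabla_{xz}g\,Y^*\nabla f'+\nabla fY^*\nabla_{zz}g\,Y^*\nabla f'$$

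is positive definite on $T=\{d\mid\nabla f_i'd=0,\ i\in I\}$.

Then there is an $\epsilon>0$ with the following property. For every bounded $B\subset R^k$, there are $c^*$ and $N$ such that, for $c>c^*$ and $y\in B$, the function $F_0(\cdot,y,c)$ has a unique minimum $x(y,c)$ in $S(x^*,\epsilon)$, and no other stationary point there. Moreover,

$$\|x(y,c)-x^*\|+\|\tilde y-y^*\|\le N\,\|y-y^*\|/c,$$

where $\tilde y_i=y_i^*$ for $i\notin I$, and $\tilde y_i=y_i+cf_i(x(y,c))\in(0,1)$ for $i\in I$.

**Proof.** Regard (NPS) as (NP) with $m=2$, $q=0$, vector functions $(f_i,0)$, and multipliers $(y_i,1-y_i)$. Put $u=u_1-u_2$ in (4). For fixed $u$, the minimum of $u_1^2+u_2^2$ is $u^2/2$, and so

$$P_c(t,y)=p_{2c}\big((t,0),(y,1-y)\big).$$

Thus $F_0$ is $F$ with parameter $2c$, and the updated multipliers are $(\tilde y_i,1-\tilde y_i)$.

Assumption (A2) is immediate. With $e_i$ the unit vectors of $R^k$, the columns of $A$ are $(\nabla f_i,-e_i)$ for $f_i(x^*)\ge0$ and $(0,-e_i)$ for $f_i(x^*)\le0$. In a vanishing combination of them, the $z$-components force a zero coefficient for $i\notin I$ and opposite coefficients for $i\in I$. The independence of the $\nabla f_i$, $i\in I$, then gives (A1).

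The null space of $A'$ consists of the vectors $(d,Y^*\nabla f'd)$ with $d\in T$. On such a vector, the quadratic form of $\Gamma$ equals $d'\Xi d$. This gives (A3).

Theorem 4.1 now yields the unique minimum and the estimate, and its part (ii) yields the values of $\tilde y_i$ for $i\notin I$. For $i\in I$, both numbers in (5) are positive. Solving for $\mu$, with parameter $2c$, gives $\mu=f_i(x)/2$, and hence $\tilde y_i=y_i+cf_i(x)$. □

## 6. Conclusions

Under regularity, strict complementarity, and second-order sufficiency, the main estimate of Ref. 1 reduces to the exact equation (14) and the stability of a fixed smooth problem. The argument covers general maxima and equality constraints, needs only $C^2$ data, and uses a ball that does not depend on the multiplier set. It also gives the Lipschitz bound (15) for the dependence on the multiplier.

The threshold $c^*$ is not explicit, as is also the case in Theorem 4.2 of Ref. 1. The eigenvalue formula for the rate and the Newton update, which are the subject of other theorems of Ref. 1, have not been considered here.
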